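# Bounds on the Number of Forward Sweeps Needed to Track and Stop a 4D-Var Least Squares Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pritchard and Patel solve the least squares subproblem of incremental 4D-Var in little memory by sweeping only forward in time, and they decide when to stop from averages of sketched gradients. We ask how far any algorithm with this access can improve on such averages. Suppose that $T$ Jacobians of order $n$ and bandwidth $\beta$ can be read only in time order, without restarts from checkpoints, and that $s\ge n$ bits are carried between time steps. We prove that comparing the squared gradient norm at a given point with a threshold, to relative tolerance $\delta$ and with risk $1/3$, takes at least a constant multiple of
$$\min\Big\{T,\ \sqrt{n\beta T/s},\ \min(n,\beta T)\min(n,\delta^{-2})/s\Big\}$$
sweeps in the worst case, even for condition numbers at most $\sqrt2$. Using $O(s)$ numbers in exact arithmetic in place of $s$ bits, we match this bound when $\beta T\le n$, when the Jacobians are dense, and for all parameters if the stream may be rewritten.

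**Key words.** random sketching, least squares, stopping criterion, 4D-Var, streaming lower bounds

**AMS subject classifications.** 65F10, 65Y20, 68Q17, 68W27

## 1. Introduction

Data assimilation produces least squares problems whose matrices are far too large to store. In incremental 4D-Var, the matrix is built from products of the Jacobians of a dynamical model, and the model supplies these Jacobians in time order. The gradient, whose norm is the usual measure of progress, needs them in the opposite order. Checkpointing resolves this conflict when the model can be restarted from a saved state [10]. Otherwise, one has to work with forward sweeps alone.

Pritchard and Patel [16] give a solver of the second kind. Each iteration carries $p$ random vectors through one forward sweep, in $O(np)$ memory, and yields a sketch of the gradient. An average over $\lambda$ iterations then supplies a credible interval and a stopping condition. The leading term in the width of the interval scales as $(p\lambda)^{-1/2}$, apart from a logarithm, so one more digit costs about a hundred times as many sweeps.

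It is not clear that this cost is necessary. During a sweep, an algorithm sees every entry of every Jacobian. It may transpose or compress the current Jacobian, and it may adapt to everything that it learned in earlier sweeps.

In this work, we bound what all such algorithms can do. For $T$ Jacobians of order $n$ and bandwidth $\beta$, memory $s\ge n$, and relative tolerance $\delta\in(0,1)$, put
$$\nu=\min(n,\beta T),\qquad R^*=\min\left\{T,\ \sqrt{\frac{n\beta T}{s}},\ \frac{\nu\min(n,\delta^{-2})}{s}\right\}.\tag{1.1}$$
A stopping test at a given point, with $s$ bits and risk $1/3$, needs $\Omega(R^*)$ sweeps in the worst case (Theorem 4.7). Conversely, $O(1+R^*)$ sweeps suffice with $O(s)$ numbers in exact arithmetic, provided that $\beta T\le n$, or $\beta=n$, or the stream can be rewritten (Theorem 4.1). Up to the difference between bits and numbers, and at fixed risk, this has three consequences.

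1. When $\beta T\ge n$, averaging Gaussian sketches at a fixed point has the best possible order of error, as long as the number of sweeps is below a constant multiple of $\min\{T,\sqrt{n\beta T/s},n^2/s\}$.
2. When $\beta T<n$, as in the largest experiment of [16], the number of sweeps can be reduced by a factor of order $n/(\beta T)$, down to a constant. In the same range, no larger saving is possible.
3. When $\beta T\le n$, the exact gradient is available after $O(1+\sqrt{n\beta T/s})$ sweeps. For tridiagonal Jacobians and linear memory, this is $O(\sqrt T)$ sweeps rather than $T$, and the square root cannot be improved.

The closest earlier result that we know is due to Andoni et al. [1]. They show that a sketch from which a positive semidefinite quadratic form can be evaluated to relative error $\delta$ needs $\Omega(n\delta^{-2})$ bits. This corresponds to one sweep with dense Jacobians. It does not extend to two sweeps, because the query vector is known once the first sweep ends. Dagan, Kur and Shamir [3] prove quadratic space bounds for streaming linear regression, which concern finding a solution. The transpose-free lower bounds of [6, 11] allow only products with the whole matrix, whereas we allow access to every entry.

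Our problem is also related to pointer chasing [13, 15] and to its direct sums in graph streams [8]. The natural encoding of pointers by permutation matrices is too weak here, since a product of permutations fits in $n$ words. We use random orthogonal matrices, for which partial knowledge of a vector persists and can accumulate from sweep to sweep. To control it, we combine three known ideas: density restoration [9, 13], conditioning on a noisy Gaussian observation [7], and second-moment anticoncentration as used for the Gap-Hamming problem [2, 19].

Section 2 collects notation, and Section 3 describes the model and the algorithm. Section 4 proves the bounds. Section 5 compares them with the method of [16], and Section 6 lists what remains open.

## 2. Notation

| Symbol | Description |
|---|---|
| $n,\ T$ | State dimension and number of time steps. |
| $M_t$ | Jacobian at time $t$. |
| $\beta$ | Bandwidth, $1\le\beta\le n$: $M_t(i,j)=0$ if $\lvert i-j\rvert>\beta$. |
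| $s,\ R$ | Memory, always with $s\ge n$, and number of sweeps, $R\ge1$. |
| $g(x)$ | The gradient $A^\top(Ax-b)$. |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm. |
| $\mathcal P_F$ | Orthogonal projection onto the subspace $F$. |
| $\mathrm I(\cdot\,;\cdot)$ | Mutual information, in nats. |
| $\Pi$ | Transcript of a communication protocol. |
| $c,\ C$ | Positive absolute constants. |

## 3. Problem Formulation & Algorithm

Let $\Phi_0=I$ and $\Phi_t=M_t\cdots M_1$. We consider
$$\min_{x\in\mathbb R^n}\|Ax-b\|^2,\qquad \|Ax-b\|^2=\sum_{t=0}^T\|H_t\Phi_tx-y_t\|^2,\tag{3.1}$$
where the $H_t$ are diagonal. This is the 4D-Var subproblem with diagonal observation operators and weights, with $t=0$ serving as the background term. With $f_t=H_t(H_t\Phi_tx-y_t)$, the gradient is given by the adjoint recursion
$$a_T=f_T,\qquad a_{t-1}=M_t^\top a_t+f_{t-1},\qquad g(x)=a_0.\tag{3.2}$$
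Its inner product with a *probe* $z\in\mathbb R^n$ can be accumulated in time order:
$$\langle z,g(x)\rangle=\sum_{t=0}^T\langle\Phi_tz,f_t\rangle.\tag{3.3}$$

**Definition 3.1.** The *stream* consists of records $0,\dots,T$. Record $t$ lists the band of $M_t$ (if $t\ge1$), then $H_t$ and $y_t$. A *sweep* reads the records in order. An algorithm *uses $s$ bits* if at most $s$ bits pass from each record to the next, including from one sweep to the next. Its output is a function of its final state. Its computations are otherwise arbitrary measurable maps, and it has free access to $x$ and to a random string. The stream is *rewritable* if, while reading a record, the algorithm may write a replacement of any length to be read in the next sweep, as in [5].

**Definition 3.2.** A *$\delta$-tracker* outputs $\hat\rho$ such that $|\hat\rho-\|g(x)\|^2|\le\delta\|g(x)\|^2$ with probability at least $2/3$. A *$\delta$-stopping test* is given a threshold $\upsilon>0$. With probability at least $2/3$, it answers "stop" if $\|g(x)\|^2\le(1-\delta)\upsilon$, and "continue" if $\|g(x)\|^2\ge(1+\delta)\upsilon$.

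The two errors of a test are the late and early stops of [16], with $\delta_I=1-\delta$ and $\delta_{II}=1+\delta$, for the gradient at a single point. Comparing the output of a $(\delta/2)$-tracker with $\upsilon$ gives a $\delta$-stopping test. We therefore prove lower bounds for tests and upper bounds for trackers.

**Remark 3.3.** Our algorithms read one number at a time, hold $O(s)$ numbers at every moment, and are analyzed in exact arithmetic. Our lower bounds count bits. To apply them to a machine with $s$ words, multiply $s$ by the word length.

**Algorithm 1.** Run the cheapest applicable routine below. In any sweep over the original stream, the vectors $f_t$ can be regenerated with $O(n)$ numbers.

1. *Stepwise adjoint.* Compute $a_T$ in the first sweep. Perform one step of (3.2) in each later sweep.
2. *Pipelined adjoint* (for $\beta T\le n$). Let $K=\lceil\sqrt{n\beta T/s}\rceil$. Cut the recursion (3.2) into $K\times K$ skewed tiles, and evaluate one antidiagonal of tiles per sweep.
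3. *Segment reversal* (for a rewritable stream). Cut the stream into $K$ segments and reverse all of them simultaneously. Then pass the adjoint through one segment per sweep.
4. *Local sketches.* Cut $\{1,\dots,n\}$ into $\lceil n/\nu\rceil$ intervals of length at most $\nu$, and let $\rho_i$ be the squared norm of $g(x)$ on interval $i$. Form a pilot estimate $\tilde\rho_i$, the mean of $\langle z,g(x)\rangle^2$ over four standard Gaussian probes supported on that interval. With $k=\lceil12\delta^{-2}\rceil$, estimate $\rho_i$ again from $k_i=\lceil k\tilde\rho_i/\sum_j\tilde\rho_j\rceil$ fresh probes, and add the new estimates. An interval with $\tilde\rho_i=0$ contributes zero. If $k\ge n$, use the $n$ coordinate vectors as probes instead.

Routine 2 follows the classical wavefront schedule [12]. It saves sweeps because the tiles of an antidiagonal occupy disjoint parts of the stream, so each can use the whole memory in turn. Routine 4 uses Neyman's allocation for stratified sampling [14].

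## 4. Validity of the Upper and Lower Bounds

We first count the sweeps of Algorithm 1 (Subsection 4.1). The lower bound then takes three steps. We show that the adjoint vector stays unpredictable after a long chain of random rotations (Subsection 4.2). We deduce that its norm after a random low-rank map stays uncertain (Subsection 4.3). Finally, we realize these maps by banded Jacobians (Subsection 4.4).

### 4.1. Cost of the Algorithm

**Theorem 4.1.** *With $O(s)$ numbers in exact arithmetic, Algorithm 1 is a $\delta$-tracker for every problem (3.1). It uses*
$$O\big(1+\min\{T,\ \nu\min(n,\delta^{-2})/s\}\big)$$
*sweeps. If $\beta T\le n$, or $\beta=n$, or the stream is rewritable, it uses $O(1+R^*)$ sweeps. Routines 1–3 return $g(x)$ exactly.*

*Proof.* Routine 1 takes $T+1$ sweeps, so for Routines 2 and 3 we may assume $K\le T$.

*Routine 2.* For $0\le d\le T$ and $u\le2n$, let $\alpha(d,u)$ be entry $u-\beta d$ of $a_{T-d}$, or zero if there is no such entry. Since $\beta T\le n$, this lists all entries of all $a_t$. By (3.2), $\alpha(d,u)$ is an affine function of the values $\alpha(d-1,u')$ with $u-2\beta\le u'\le u$. Its $O(\beta)$ coefficients are available while record $T-d+1$ is read.

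Divide the depths $1,\dots,T$ into $K$ nearly equal consecutive slabs, and the positions $1,\dots,2n$ into $K$ nearly equal consecutive strips. Sweep 1 stores $\alpha(0,\cdot)$. Tile $(i,j)$, the intersection of slab $i$ and strip $j$, is evaluated in sweep $i+j$.

Each strip retains its values at the greatest depth reached so far. Each slab retains its values at the last $2\beta$ positions processed, at its own depths and at the preceding depth. These $O(n+\beta T)$ numbers include all inputs to tile $(i,j)$ once tiles $(i-1,j)$ and $(i,j-1)$ are finished.

While the records of slab $i$ pass, we copy the coefficients of its current tile into a buffer of $O(n\beta T/K^2)=O(s)$ numbers. We then evaluate the tile and release the buffer. Tiles in one sweep share neither a slab nor a strip, so they do not interfere. After $2K$ sweeps, the strips hold $a_0$.

*Routine 3.* The first sweep stores $a_T$ and writes the pairs $(f_{t-1},M_t)$. Each of the $K$ segments then contains $O(n\beta T/K)=O(sK)$ numbers. In each sweep and each segment, hold back the first $s$ numbers of the unreversed part, and write them in reverse order just after the rest of that part. All segments are reversed after $O(K)$ sweeps. Another $K$ sweeps complete (3.2).

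*Routine 4.* If $z$ is supported on one interval, all $\Phi_tz$ are supported on a common set of at most $3\nu$ coordinates. By (3.3), one sweep evaluates $\lceil s/\nu\rceil$ probes with $O(s)$ numbers. There are at most $\min(n,k)+5\lceil n/\nu\rceil$ probes, which gives the stated number of sweeps.

Coordinate probes give the exact answer. For Gaussian probes, we may ignore intervals with $\rho_i=0$. Given the pilot, the estimate is unbiased with variance $2\sum_i\rho_i^2/k_i$. Since $\tilde\rho_i\sim\rho_i\chi_4^2/4$ independently, $\mathbb E[\tilde\rho_j/\tilde\rho_i]\le2\rho_j/\rho_i$. The mean squared error is therefore at most
$$\frac2k\sum_{i,j}\rho_i^2\,\mathbb E[\tilde\rho_j/\tilde\rho_i]\le\frac{4\|g(x)\|^4}{k}.$$
Chebyshev's inequality gives risk at most $1/3$.

Finally, if $\beta=n$, the middle term of (1.1) is the geometric mean of $T$ and $n^2/s$. It can then be omitted from the minimum. ∎

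### 4.2. Unpredictability of the Adjoint Vector

In a *protocol*, players $1,\dots,L+1$ hold independent inputs. In each of $R$ rounds they write on a common board in the order $L+1,L,\dots,1$. Each message comes from a finite set and is a function of the writer's input and the earlier messages.

We use the *product property*: given any initial part of the board, the inputs are independent, and a new message changes only the conditional law of its writer's input. This holds because each message conditions a product measure on a function of one coordinate. It also holds for real-valued messages.

Suppose that the input of each player $\ell\le L$ includes a Haar-distributed matrix $U_\ell\in O(w)$, where $w\ge496$. Fix a unit vector $v_0$, and put $v_\ell=U_\ell v_{\ell-1}$. The players thus speak in the opposite order to that in which their matrices act.

**Subspaces on which a matrix is known.** For the analysis, we add *disclosures* to the board. The original messages ignore them. Player $\ell$ maintains a subspace $F$, initially zero, on which $U=U_\ell$ has been disclosed. The *reference law* of $U$ is Haar measure conditioned on this restriction. After each of its messages, the player does the following.

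- While $\dim F\le w/4$, it looks for orthonormal $a,a'\perp F$ such that the law of $(Ua,Ua')$, given the board, has relative entropy greater than $w/8$ with respect to its reference law. If there is such a pair, it discloses $(Ua,Ua')$ and adds $a,a'$ to $F$. If there is none, its turn ends.
- If $\dim F>w/4$, it discloses all of $U$ and sets $F=\mathbb R^w$.

Relative entropy is lower semicontinuous, so the admissible pairs form an open set. The choice can therefore be made measurably from a countable dense family.

**Lemma 4.2.** *The final subspace of player $\ell$ satisfies $\mathbb E\dim F\le64\,\mathrm I(U_\ell;\Pi)/w$.*

*Proof.* By induction and the product property, a player's disclosures are functions of its own matrix and the original messages so far. Given those messages, the disclosures of other players are independent of its input.

Consider the relative entropy of the conditional law of $U$ with respect to its reference law. It starts at zero, is nonnegative, and is unaffected by other players. A message $Z$ of player $\ell$ raises its expectation by $\mathrm I(U;Z\mid\Pi',\mathcal D)$, where $\Pi'$ denotes the earlier original messages and $\mathcal D$ the player's earlier disclosures. Since $\mathcal D$ is a function of $(U,\Pi')$, this is at most $\mathrm I(U;Z\mid\Pi')$. These increases sum to at most $\mathrm I(U;\Pi)$.

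By the chain rule for relative entropy, disclosing a pair lowers its conditional expectation by more than $w/8$, and a full disclosure sets it to zero. The expected number of disclosed pairs is thus at most $8\,\mathrm I(U;\Pi)/w$. The final dimension is at most eight times the number of pairs. ∎

**Lemma 4.3.** *Let $U$ have its conditional law at the end of one of its owner's turns. Fix $y,d\in\mathbb R^w$, with $y\notin F$ unless $F=\mathbb R^w$, and let $V=F+\mathbb Ry$. Then*
$$\mathbb E\big\|\mathbb E[U\mid Uy]\,d\big\|^2\le\|d\|^2-\tfrac12\|(I-\mathcal P_V)d\|^2.$$

*Proof.* The claim is immediate if $d\in V$. Otherwise $\dim F\le w/4$. Let $a$ and $a'$ be the unit vectors along $(I-\mathcal P_F)y$ and $(I-\mathcal P_V)d$. Knowing $Uy$ is equivalent to knowing $Ua$, and it determines $U$ on $V$. Since $Ua'\perp UV$,
$$\|\mathbb E[U\mid Uy]d\|^2=\|\mathcal P_Vd\|^2+\|(I-\mathcal P_V)d\|^2\,\|\mathbb E[Ua'\mid Ua]\|^2.$$
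Given $Ua$, the reference law of $Ua'$ is uniform on the unit sphere of a space of dimension at least $w/2$. Under that law, $\mathbb Ee^{\langle z,Ua'\rangle}\le e^{\|z\|^2/w}$ for all $z$. By the variational formula for relative entropy, a law at relative entropy $D$ from it has a mean of squared norm at most $4D/w$. The turn has ended, so the chain rule bounds the average of $D$ by $w/8$. Hence $\mathbb E\|\mathbb E[Ua'\mid Ua]\|^2\le1/2$. ∎

**Accumulation of delays.** By Lemma 4.3, news about $v_{\ell-1}$ outside a small subspace is only partly passed on to $v_\ell$ in the same round. The difficulty is that the news might arrive inside that subspace. We rule this out by conditioning on a noisy copy of the vector, which leaves little to be learned in any one direction.

**Theorem 4.4.** *Let $w\ge496$, $L=16R+1$ and $\sigma^2=112/w$. Let $\xi\sim N(0,I_w)$ be independent of all inputs. Then*
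$$\mathbb E\big\|v_L-\mathbb E[v_L\mid\Pi,v_L+\sigma\xi]\big\|^2\ge\frac58-\frac{2^{14}}{w^2(L-1)}\sum_{\ell=2}^L\mathrm I(U_\ell;\Pi).$$

*Proof.* Let $\mathcal B_j$ be the board, with disclosures, after round $j$. Define
$$e_{j,\ell}=\mathbb E\big\|\mathbb E[v_\ell\mid\mathcal B_j,v_\ell+\sigma\xi]\big\|^2\in[0,1].$$
The left side of the claim is at least $1-e_{R,L}$.

Fix $\ell\ge2$, and write $U=U_\ell$, $v=v_{\ell-1}$, $Y=v+\sigma\xi$ and $\hat Y=Y/\|Y\|$. Let $\mathcal A_j$ be the board just after the turn of player $\ell$ in round $j$, and let $F_j$ be that player's subspace, with $F_0=0$. Put
$$V_j=F_j+\mathbb RY,\qquad \hat v_j=\mathbb E[v\mid\mathcal B_j,Y],\qquad d_j=\hat v_j-\hat v_{j-1}.$$
Only players numbered at least $\ell$ write between $\mathcal B_{j-1}$ and $\mathcal A_j$. Therefore
$$\mathbb E[v\mid\mathcal A_j,Y]=\hat v_{j-1},\qquad \mathbb E[d_j\mid\mathcal A_j,Y]=0.\tag{4.1}$$

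*Step 1: the loss in one round.* Given $(\mathcal B_j,Y)$, the matrix $U$ is independent of $v$ and has the same law as given $\mathcal A_j$. Thus
$$\mathbb E[Uv\mid\mathcal B_j,Y,UY]=\mathbb E[U\mid\mathcal B_j,Y,UY]\,\hat v_j.$$
Moreover $UY=v_\ell+\sigma U\xi$, where $U\xi$ is standard Gaussian and independent of all inputs. By Jensen's inequality, $e_{j,\ell}$ is at most the expected squared norm of the displayed vector. Lemma 4.3 now gives
$$e_{j,\ell-1}-e_{j,\ell}\ge\tfrac12\mathbb E\|(I-\mathcal P_{V_j})\hat v_j\|^2\ge\tfrac12\mathbb E\|(I-\mathcal P_{V_j})d_j\|^2.\tag{4.2}$$
The second inequality follows from (4.1), since $(\mathcal A_j,Y)$ determines $V_j$ and $\hat v_{j-1}$. In particular, $e_{R,\ell}$ is nonincreasing in $\ell$.

*Step 2: the news inside $V_j$.* Let an orthogonal projection $Q$ and a vector $z$ be determined by $(\mathcal A_i,Y)$. Orthogonality of martingale increments and (4.1) give
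$$\sum_{j\ge i}\mathbb E\|Qd_j\|^2\le\mathbb E\|Q(v-\hat v_{i-1})\|^2\le\mathbb E\|Q(v-z)\|^2.\tag{4.3}$$
Next, $\mathbb P(\|Y\|^2<56)\le\mathbb P(\chi^2_w<w/2)\le8/w$, because a noncentral chi-squared variable dominates a central one. Hence any orthogonal projection $Q$ determined by the players' inputs satisfies
$$\mathbb E\|Q\hat Y\|^2\le\frac8w+\frac{\mathbb E\|QY\|^2}{56}\le\frac8w+\frac1{56}+\frac{2\,\mathbb E\operatorname{rank}Q}{w}.\tag{4.4}$$

Let $J_j$ be the indicator of $\|\mathcal P_{F_j}\hat Y\|>1/2$. It is nondecreasing in $j$. On $V_j$, the eigenvalues of $\mathcal P_{F_j}+\hat Y\hat Y^\top$ are at least $1-\|\mathcal P_{F_j}\hat Y\|$. Consequently,
$$\mathcal P_{V_j}\preceq2\mathcal P_{F_j}+2\hat Y\hat Y^\top+J_jI.$$
Put $\theta_\ell=\mathbb E\dim F_R/w$. Apply (4.3) with $Q=\mathcal P_{F_i}-\mathcal P_{F_{i-1}}$ and $z=Y$, and sum over $i$. Since $F_R$ is independent of $\xi$,
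$$\sum_j\mathbb E\|\mathcal P_{F_j}d_j\|^2\le\sigma^2\,\mathbb E\|\mathcal P_{F_R}\xi\|^2=112\,\theta_\ell.$$
Now apply (4.3) with $z=0$, first with $Q=\hat Y\hat Y^\top$ and then with $Q=(J_i-J_{i-1})I$. Together with (4.4), this yields
$$\sum_j\mathbb E\langle\hat Y,d_j\rangle^2\le\mathbb E\langle\hat Y,v\rangle^2\le\frac1{56}+\frac{10}w,$$
$$\sum_j\mathbb E\,J_j\|d_j\|^2\le\mathbb EJ_R\le4\Big(\frac1{56}+\frac8w+2\theta_\ell\Big).$$
Altogether,
$$\sum_j\mathbb E\|\mathcal P_{V_j}d_j\|^2\le232\,\theta_\ell+\frac6{56}+\frac{52}w.\tag{4.5}$$

*Step 3: summation.* Since $\ell\ge2$, the vector $v$ is uniform on the sphere, so $\mathbb E[v\mid Y]$ is parallel to $Y$. Thus $e_{0,\ell-1}\le\mathbb E\langle\hat Y,v\rangle^2\le1/56+10/w$. Also,
$$\sum_j\mathbb E\|d_j\|^2=e_{R,\ell-1}-e_{0,\ell-1}\ge e_{R,L}-e_{0,\ell-1}.$$
Combining these facts with (4.2) and (4.5),
$$2\sum_{j=1}^R(e_{j,\ell-1}-e_{j,\ell})\ge e_{R,L}-\frac18-\frac{62}w-232\,\theta_\ell.$$
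Average over $\ell=2,\dots,L$. The left side telescopes to at most $2R/(L-1)=1/8$, and $62/w\le1/8$. Lemma 4.2 and $232\cdot64<2^{14}$ complete the proof. ∎

Banded Jacobians will contain many such chains side by side. Divide $N$ coordinates into $N/w$ *cells* of size $w$. From now on, $U_\ell$ is block diagonal with an independent Haar block in each cell, $v_0$ is a fixed vector with norm one in each cell, and $v=U_L\cdots U_1v_0$.

**Corollary 4.5.** *Let $L=16R+1$, let every message have $s\ge N$ bits, and suppose $sR\le2^{-17}Nw$.*

*(a) Every function $\hat v$ of $\Pi$ satisfies $\mathbb E\|v-\hat v\|^2\ge\frac12\|v_0\|^2$.*

*(b) On an extension of the probability space, there is a vector $z\sim N(0,I_N)$, independent of $\Pi$, such that $\mathbb E\langle z,v\rangle\ge\|v_0\|\sqrt N/22$.*

*Proof.* The hypotheses give $w\ge2^{17}$. Use superscripts for cells, and let $U^{<i}$ denote all players' blocks in the cells before $i$. Conditioning on variables independent of $U_\ell^i$ and of the variables already given can only increase its mutual information with $\Pi$. By the chain rule,
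$$\sum_i\mathrm I(U_\ell^i;\Pi\mid U^{<i})\le\mathrm I(U_\ell;\Pi\mid\text{all other players' inputs})\le sR.$$
The last step holds because, given the other inputs, the $sR$ bits of player $\ell$ determine $\Pi$.

Apply Theorem 4.4 to cell $i$ conditionally on $U^{<i}$. Let $\varepsilon_i$ be the least mean squared error in estimating $v^i$ from $(\Pi,U^{<i},v^i+\sigma\xi)$. The average of $\varepsilon_i$ over the cells is at least $5/8-2^{14}sR/(Nw)\ge1/2$. This proves (a).

For (b), condition on $(\Pi,U^{<i})$. Let $v'$ have the conditional law of $v^i$, let $Y=v'+\sigma\xi$, and draw $v''$ from the law of $v'$ given $Y$. Then $v''$ has the same law as $v'$. With $\bar v=\mathbb E[v'\mid Y]$,
$$\sigma\,\mathbb E\langle\xi,v''\rangle=\mathbb E\langle Y-v',\bar v-v'\rangle=\mathbb E\|\bar v-v'\|^2.$$
Using fresh randomness, draw $z^i$ from the law of $\xi$ given $v''=v^i$. Then $z^i$ is standard Gaussian given $(\Pi,U^{<i},z^{<i})$, and $\mathbb E\langle z^i,v^i\rangle=\varepsilon_i/\sigma$. So $z$ is standard Gaussian and independent of $\Pi$, and
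$$\mathbb E\langle z,v\rangle\ge\frac{N}{2w\sigma}=\frac{\|v_0\|\sqrt N}{2\sqrt{112}}\ge\frac{\|v_0\|\sqrt N}{22}.\qquad∎$$

### 4.3. Unpredictability of the Gradient Norm

An unknown vector may have a known norm, as $v$ does. We now use player $L+1$ to turn uncertainty about the direction into uncertainty about a norm.

Group the cells into $m$ *regions* of size $W$, where $w$ divides $W$ and $N=mW$. Let $u_i$ be the restriction of $v$ to region $i$, scaled to unit length. Player $L+1$ holds $G=(G_1,\dots,G_m)$, where the $G_i$ are independent $r\times W$ standard Gaussian matrices and $r\le w$. Let $\bar G_i$ be $G_i$ with its singular values capped at $3\sqrt W$. Define
$$X=\sum_{i=1}^m\|\bar G_iu_i\|^2,\qquad k=mr.$$

The cap has a negligible effect. The quantity $\Delta_i=\|G_i^\top G_i-\bar G_i^\top\bar G_i\|_F$ is at most $\|G_i\|_F^2$. It vanishes unless $\|G_i\|>3\sqrt W$, which has probability at most $e^{-W/2}$ [4]. By the Cauchy–Schwarz inequality, $\mathbb E\Delta_i^4\le1$ once $W$ exceeds an absolute constant.

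By rotation invariance, the terms of $X$ are independent and identically distributed. Each lies below a $\chi_r^2$ variable and within $\Delta_i$ of it. Hence, for such $W$,
$$k-m\le\mathbb EX\le k,\qquad\mathbb E(X-\mathbb EX)^4\le C_1^2k^2,\tag{4.6}$$
with $C_1$ absolute. The next theorem says that a constant fraction of the variance of $X$ survives the protocol.

**Theorem 4.6.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $L=16R+1$, every message has $s\ge N$ bits, $r\le w$, and $sR\le\epsilon_0Nr$, then (4.6) holds and every function $\hat X$ of $\Pi$ satisfies*
$$\mathbb E(X-\hat X)^2\ge10^{-8}k.$$

*Proof.* We have $W\ge w\ge r\ge1/\epsilon_0$. For small $\epsilon_0$, Corollary 4.5 therefore applies and $W$ is as large as needed.

Let $\mathcal H$ be the space of block diagonal symmetric matrices with $m$ blocks of order $W$, under the Frobenius inner product. Its dimension is at most $d=mW^2$. Put
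$$\Psi=m^{-1/2}\bigoplus_iu_iu_i^\top,\qquad\mathcal T=\mathbb E[\Psi\otimes\Psi\mid\Pi].$$
The operator $\mathcal T$ on $\mathcal H$ is positive semidefinite with trace one. Let $\mathcal T_0$ be obtained from it by replacing every eigenvalue above $10^6/d$ with zero.

*Step 1: $\mathcal T_0$ retains a constant share of the trace.* Take $z$ from Corollary 4.5(b), with restrictions $z_i$ to the regions. Then $\sum_i\mathbb E\langle z_i,u_i\rangle\ge m\sqrt W/22$, and so $\sum_i\mathbb E\langle z_i,u_i\rangle^2\ge mW/484$. For $\Gamma=\bigoplus_i(z_iz_i^\top-I)$ and large $W$, it follows that
$$\mathbb E\langle\Gamma,\Psi\rangle\ge\sqrt m\,(W/484-1)\ge\sqrt d/500.$$
Given $\Pi$, the matrix $\Gamma$ is centered and its covariance is twice the identity of $\mathcal H$. Expand in an eigenbasis of $\mathcal T$, with eigenvalues $\tau_a$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\langle\Gamma,\Psi\rangle\mid\Pi]\le\sum_a\sqrt{2\tau_a}\le\sqrt{2d}\,\big(10^{-3}+\sqrt{\operatorname{tr}\mathcal T_0}\big),$$
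where we used $\sqrt{\tau_a}\le10^{-3}\sqrt d\,\tau_a$ for the removed eigenvalues. Therefore
$$(\mathbb E\operatorname{tr}\mathcal T_0)^{1/2}\ge4\cdot10^{-4}.\tag{4.7}$$

*Step 2: comparison with an independent Gaussian matrix.* Write $B(G)=\bigoplus_iG_i^\top G_i$, $\bar B(G)=\bigoplus_i\bar G_i^\top\bar G_i$ and $B_0=(\hat X/m)I$. Then $X-\hat X=\sqrt m\,\langle\bar B(G)-B_0,\Psi\rangle$. By the product property, $G$ and $\Psi$ are independent given $\Pi$. Hence
$$\mathbb E(X-\hat X)^2\ge m\,\mathbb E\|\mathcal T_0^{1/2}(\bar B(G)-B_0)\|_F^2.\tag{4.8}$$

Talagrand's inequality [18] states that a law at relative entropy $D$ from the standard Gaussian law can be coupled to it with mean squared distance at most $2D$. We apply it to the law of $G$ given each transcript. Since $\mathrm I(G;\Pi)\le sR$, we obtain a standard Gaussian $G'$, independent of $\Pi$, with $\mathbb E\|G-G'\|_F^2\le2sR$.

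Capping singular values is the Euclidean projection onto a convex set, so it is nonexpansive. It follows that $\bar B$ is $6\sqrt W$-Lipschitz. Using $\mathbb E\Delta_i^2\le1$,
$$\big(\mathbb E\|\bar B(G)-B(G')\|_F^2\big)^{1/2}\le6\sqrt{2WsR}+\sqrt m.$$
Given $\Pi$, the covariance of $B(G')$ is $2r$ times the identity of $\mathcal H$. Thus
$$\mathbb E\|\mathcal T_0^{1/2}(B(G')-B_0)\|_F^2\ge2r\,\mathbb E\operatorname{tr}\mathcal T_0.$$
Combine the last two displays with (4.7), (4.8) and $\|\mathcal T_0\|\le10^6/d$. The triangle inequality gives
$$\left(\frac{\mathbb E(X-\hat X)^2}{m}\right)^{1/2}\ge4\cdot10^{-4}\sqrt{2r}-6000\sqrt{\frac{2sR}{N}}-\frac{1000}{W}.$$
For small $\epsilon_0$, the right side is at least $10^{-4}\sqrt r$. ∎

### 4.4. Limits on Stopping Conditions and Credible Intervals

It remains to fit the chains into $T$ banded time steps. More sweeps require a longer chain, which leaves fewer time steps for each rotation and so forces smaller cells. This is the source of the square root in (1.1).

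**Theorem 4.7.** *There is an absolute constant $c>0$ such that the following holds for $s\ge n$ and $\delta\in(0,1)$. Suppose an algorithm with $s$ bits and $R$ sweeps is a $\delta$-stopping test at $x=0$ for all problems (3.1) of bandwidth $\beta$ with $H_t=I$ and $I\preceq A^\top A\preceq2I$. Then $R\ge cR^*$, even if the stream is rewritable.*

*Proof.* Suppose that $R<cR^*$, with $c$ to be chosen small.

*Step 1: dimensions.* Put $L=16R+1$ and $h=\lceil\beta/2\rceil$. Since $R<cT$, we may assume $T\ge4L$. Define
$$q_0=\lfloor\min(n/h,T/8)\rfloor,\qquad q=\min(q_0,\lfloor T/(4L)\rfloor),$$
$$w=qh,\qquad W=\lfloor q_0/q\rfloor\,w,\qquad m=\lfloor n/W\rfloor,\qquad N=mW.$$
All of these are positive integers. Using $\lfloor a\rfloor\ge a/2$ for $a\ge1$, and $L\le17R$, we get
$$N\ge n/2,\qquad W\ge\nu/64,\qquad w\ge\min(n,\beta T/R)/272.\tag{4.9}$$

*Step 2: the random problem.* Take $U_\ell$, $v_0$ and $G$ as above, with $r\le w$ to be fixed in Step 4. Write $\bar G_i^\top\bar G_i=O_i^\top\Sigma_i^2O_i$, with $O_i$ orthogonal and $\Sigma_i$ nonnegative and diagonal. Set
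$$M_1=\frac1{3\sqrt{WT}}\bigoplus_i\Sigma_i,\qquad M_2^\top\cdots M_T^\top=\Big(\bigoplus_iO_i\Big)U_L\cdots U_1.$$
Here each of the $L+1$ factors on the right is expanded into consecutive orthogonal matrices of bandwidth $\beta$, by applying Lemma A.1 to all its blocks in parallel. This takes at most $2q_0+2qL\le3T/4$ time steps, and the remaining steps are identities. On the last $n-N$ coordinates, $M_1$ is zero and the other $M_t$ are identities.

Let $y_T=v_0$, padded with zeros, and let $y_t=0$ for $t<T$. Then
$$A^\top A=I+TM_1^2,\qquad\|g(0)\|^2=\frac{X}{9wT}.$$
In particular $I\preceq A^\top A\preceq2I$, and the test can be used to compare $X$ with any threshold.

The stream consists of consecutive parts determined by the inputs of players $L+1,L,\dots,1$. Once the random string is fixed, each player can run the algorithm on its own part and write the resulting state on the board. A player keeps any rewritten records for the next round. This is a protocol with $R$ rounds and messages of $s$ bits.

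*Step 3: from a test to an estimate.* Fix an absolute constant $\zeta$ such that $1/\zeta$ is an integer and $(C_1+4)\zeta<10^{-4}$. Consider the thresholds
$$\upsilon_a=\mathbb EX+a\zeta\sqrt k,\qquad a\in\mathbb Z,\quad|a|\le\zeta^{-2}.$$
Run independent copies of the test at all these thresholds in parallel, and take a majority at each. An absolute number $C_2$ of copies ensures that all majority answers are valid with probability at least $1-\zeta^4$. The messages now have $s'=C_2s$ bits. Let $\hat X$ be the least threshold with answer "stop", or the largest threshold if there is none.

*Step 4: the rank.* Put $\epsilon=\min(\epsilon_0,\zeta^2/5)$ and $r=\lceil s'R/(\epsilon N)\rceil$. The assumption $R<cR^*$ implies
$$sR<cn^2,\qquad sR<c^2n\beta T/R,\qquad sR<c\nu\delta^{-2}.$$
For small $c$, the first two inequalities and (4.9) give $r\le w$. The third gives
$$k=mr\le\frac{2s'R}{\epsilon W}\le\frac{128\,C_2c}{\epsilon\delta^2}\le\frac{\zeta^2}{4\delta^2}.$$
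Also $k\ge r\ge5/\zeta^2$. By (4.6), all thresholds lie in $(0,2k]$, and hence $\delta\upsilon_a\le\zeta\sqrt k$.

*Step 5: the contradiction.* Let $\tilde X$ be the point nearest to $X$ in the interval $[\mathbb EX-\sqrt k/\zeta,\ \mathbb EX+\sqrt k/\zeta]$. A valid "stop" at $\upsilon_a$ implies $X<\upsilon_a+\zeta\sqrt k$, and a valid "continue" implies $X>\upsilon_a-\zeta\sqrt k$. So $|\hat X-\tilde X|\le2\zeta\sqrt k$ when all answers are valid. In every case, $|\hat X-\tilde X|\le2\sqrt k/\zeta$.

Finally, $|X-\tilde X|\le\zeta(X-\mathbb EX)^2/\sqrt k$. With (4.6), these bounds give
$$\big(\mathbb E(X-\hat X)^2\big)^{1/2}\le(C_1+2+2)\,\zeta\sqrt k<10^{-4}\sqrt k.$$
Theorem 4.6 gives the opposite inequality for every value of the random string, and hence on average. ∎

**Corollary 4.8.** *There are absolute constants $c,c'>0$ such that, if $s\ge n$ and*
$$R<c\min\big\{T,\sqrt{n\beta T/s},\ n^2/s\big\},\tag{4.10}$$
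*then every $\delta$-tracker with $s$ bits and $R$ sweeps for the problems of Theorem 4.7 has*
$$\delta\ge c'\sqrt{\frac{\min(n,\beta T)}{sR}}.$$

*Proof.* Since $\nu\le s$, we may assume $\delta<1/2$. The tracker then gives a $2\delta$-stopping test. Take $c\le1$ from Theorem 4.7. By (4.10) we have $n\beta T>s$, so $R<c\nu n/s$ whichever value $\nu$ takes. Theorem 4.7 can therefore hold only if $R\ge c\nu/(4\delta^2s)$. ∎

The same bound applies to the relative half-width of a credible interval, since its midpoint is a tracker. The construction also limits the solver itself.

**Corollary 4.9.** *Suppose that $s\ge n$ and that (4.10) holds with a sufficiently small absolute constant $c$. For every algorithm with $s$ bits and $R$ sweeps, there is a problem (3.1) of bandwidth $\beta$ and condition number one on which its output $\hat x$ satisfies $\mathbb E\|g(\hat x)\|^2\ge\frac12\|g(0)\|^2>0$.*

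*Proof.* Use Steps 1 and 2 of the proof of Theorem 4.7, with $M_1$ and all $O_i$ replaced by identities. Then $A^\top A=(T+1)I$ and $g(\hat x)=(T+1)\hat x-v$, with $v$ padded by zeros. By (4.9) and (4.10), $sR\le2^{-17}Nw$. Corollary 4.5(a) gives the claim on average over the random problem, and hence for one problem. ∎

## 5. Consequences for Sketched 4D-Var

Write the memory as $s=np$, and disregard constants and word length. At a fixed iterate, the average of $R$ Gaussian sketches with $p$ columns is distributed as $\|g\|^2\chi^2_{pR}/(pR)$. Theorem 4.1 and Corollary 4.8 give the following relative errors at fixed risk, for $R$ above an absolute constant and within the range (4.10).

| Window | Averaged sketches | Best possible in the worst case |
|---|---|---|
| $\beta T\ge n$ | $(pR)^{-1/2}$ | $(pR)^{-1/2}$ |
| $\beta T<n$ | $(pR)^{-1/2}$ | $(\beta T/n)^{1/2}(pR)^{-1/2}$ |

In the second row, the optimal error decays as $R^{-1/2}$ until $R$ reaches the order of $\min\{T,\sqrt{\beta T/p}\}$. A constant factor more sweeps then makes the error zero.

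The largest experiment in [16] has $n=20480$, $T=250$ and $p=20$. If the two shallow water fields are interleaved, the Jacobians have bandwidth $3$, apart from any wrap-around at the boundary. This problem belongs to the second row, with $n/(\beta T)\approx27$. The pipelined routine has $K=7$, so it returns the exact gradient in 14 sweeps, using a constant multiple of the sketch's memory. Recovering the gradient from $p$ full-length probes per sweep takes 1024 sweeps. These figures are sweep counts, not measured running times.

## 6. Conclusions

We have proved a lower bound on the number of forward sweeps that any algorithm needs to test or estimate the gradient norm of a 4D-Var subproblem at a given point. At fixed risk, and up to the distinction between bits and numbers, it is attained for short windows, for dense Jacobians, and for rewritable streams. In the range (4.10), the square-root rate of averaged sketches cannot be improved, although locality improves its constant when $\beta T<n$.

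Two questions remain open. For a read-only stream with $\beta T>n$, we have no matching algorithm when the middle term of (1.1) is the smallest. We also have not shown that the logarithmic dependence on the risk in [16] is necessary. The lower bounds are worst-case statements about sequences of Jacobians. They do not cover a particular differential equation, or a model that can be restarted from checkpoints.

## Appendix A. Banded Factorization of Orthogonal Matrices

The following is a block form of the parallel Givens scheme of Sameh and Kuck [17].

**Lemma A.1.** *Let $h=\lceil\beta/2\rceil$. Every orthogonal matrix of order $qh$ is a product of $2q$ orthogonal matrices of bandwidth at most $\beta$.*

*Proof.* Partition the matrix into $q\times q$ blocks of order $h$. For $i>j$, annihilate block $(i,j)$ at stage $q-i+2j-1$, using an orthogonal transformation of block rows $i-1$ and $i$ obtained from a QR factorization.

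At a given stage, $i-2j$ is constant, so the pairs of rows are disjoint. Each stage is therefore one orthogonal matrix of bandwidth at most $2h-1\le\beta$. When block $(i,j)$ is treated, both rows already vanish in all block columns before $j$, and neither has been treated in a later column. Thus no earlier zero is destroyed.

After at most $2q-2$ stages, the matrix is orthogonal and block upper triangular, hence block diagonal. This matrix and the transposes of the stages give the factorization, padded with identities. ∎
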